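\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title{Stationarity and the Strength of the Gambler's Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary model satisfies the \textit{gambler's belief} with horizon $N$ if, after each history shorter than $N$, it favors the less observed outcome and is indifferent when the counts are tied. Finitely exchangeable models can satisfy this belief. We determine, up to logarithmic factors, how much stronger the belief can be when exchangeability is relaxed to stationarity. After one observation, the predictive edge is at most $1/(N-1)$ under exchangeability, but we construct a stationary model in which it has order $N^{-1/2}$. This is essentially the limit. In every stationary model with the belief, the mean edge after $j\le N/2$ observations is $O((1+\log j)/\sqrt N)$, the expected gain from $N$ unit bets is $O(\sqrt N\log N)$, and the edge guaranteed after all unbalanced histories is $O(1/N)$. For $2\le n\le N/2$, the largest total variation distance between $n$ observations and a fair coin is $\sqrt{n/N}$ up to powers of $\log N$, against at most $n/N$ under exchangeability.
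\end{abstract}

\maketitle

\section{Introduction}

The \textit{gambler's belief} is the version of the \textit{law of maturity} according to which the outcome that is behind in the count is the more likely to come next. A person who holds it can be asked how strongly it is held. For example:

\begin{itemize}
  \item By how much does one head raise the probability of a tail?
  \item How much does the person expect to win by always betting on the outcome that is behind?
  \item How many tosses are needed to tell the person's model from a fair coin?
\end{itemize}

This paper finds how large the answers to the first two questions can be, and how small the answer to the third can be, if the only symmetry assumed is that the origin of time is irrelevant.

\citet{op} show that infinite exchangeability with a symmetric prior leads to the reverse belief. \citet{bswp} [hereafter, BSWP] recover the \textit{gambler's belief} by weakening the symmetry to exchangeability of $N$ binary observations. They prove that, if the prior for the number of $1$'s is symmetric, then the belief holds exactly when this prior is tighter than the Binomial$(N,1/2)$. Their result gives the direction of the predictions and leaves open their size.

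In order to discuss size, let $X_1,X_2,\ldots$ take values in $\{0,1\}$ and write
\[
Y_t=2X_t-1,\qquad S_t=Y_1+\cdots+Y_t,\qquad m_t=E[Y_{t+1}\mid X_1,\ldots,X_t],
\]
with $S_0=0$. The predictive probability of a $1$ is $(1+m_t)/2$. We call $|m_t|$ the \textit{edge}.

\begin{definition}[gambler's belief with horizon $N$]
\label{def:belief}
For every $0\le t<N$, almost surely,
\[
m_tS_t\le 0,\qquad\text{and}\qquad m_t=0\ \text{ whenever } S_t=0 .
\]
The belief is strict if, in addition, $m_t\neq0$ whenever $S_t\ne0$.
\end{definition}

That is, predictions are ordered inversely to the counts, and equal counts lead to equal predictions. The tighter-than-Binomial models of BSWP satisfy the strict belief. Our upper bounds do not require strictness, and our examples satisfy it.

The table summarizes the results. It concerns models that satisfy Definition \ref{def:belief}, with $1\le j\le N/2$ and $2\le n\le N/2$. Throughout, $N\ge2$, and $c$ and $C$ are positive absolute constants that may change from line to line.

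\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & exchangeable & largest stationary value\\
\hline
guaranteed edge & $\le 1/(N-1)$ & from $1/N$ to $(4\log 2+o(1))/N$\\
mean edge after $j$ trials & $\le 2\sqrt j/N$ & from $c/\sqrt N$ to $C(1+\log j)/\sqrt N$\\
distance of $n$ trials to a fair coin & $\le n/N$ & $\sqrt{n/N}$, up to powers of $\log N$\\
\hline
\end{tabular}
\end{center}

The closest quantitative results that we know concern urns and exchangeable sequences. \citet{bh} compute the gain from guessing the less observed outcome in draws from a balanced urn, which has order $\sqrt N$. \citet{df} show that $n$ of $N$ exchangeable binary observations are within $O(n/N)$ of a mixture of independent trials. Other models of the belief include the periodically renewed urn of \citet{rabin} and the self-correcting coins of \citet{np}. We know of no earlier bounds on the strength of the belief that assume only stationarity.

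Section \ref{model} introduces the models and the measures of strength. Section \ref{results} states the bounds and the construction, and Section \ref{discussion} examines their assumptions and what they leave open. The proofs follow the references.

\section{Stationary models}
\label{model}

\begin{definition}[stationary model]
The class $\mathcal S_N$ consists of the laws of binary sequences such that $(X_2,X_3,\ldots)$ is distributed as $(X_1,X_2,\ldots)$ and the gambler's belief holds with horizon $N$.
\end{definition}

An exchangeable vector $(X_1,\ldots,X_N)$ becomes a stationary sequence when it is repeated with period $N$. Hence, $\mathcal S_N$ contains all the exchangeable models with the belief. However, a stationary model is not described by a prior on the number of $1$'s, and its predictions can depend on the order of the observations.

\begin{definition}[strength of the belief]
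\leavevmode
\begin{enumerate}
\item The guaranteed edge, $\delta$, is the least value of $|m_t|$ over histories of positive probability with $t<N$ and $S_t\neq0$.
\item The mean edge is $a_j=E|m_j|$, and the gain is $W_n=\sum_{j<n}a_j$.
\item The distance, $d_n$, is the total variation distance between the law of $(X_1,\ldots,X_n)$ and the uniform law on $\{0,1\}^n$.
\end{enumerate}
\end{definition}

The gain $W_N$ is the expected profit from $N$ rounds of betting one unit, at even odds, on the outcome that is behind. No strategy with stakes of at most one unit has a larger expected profit.

The following elementary proposition is the benchmark for the next section.

\begin{proposition}
\label{prop:exch}
Let $(X_1,\ldots,X_N)$ be exchangeable and satisfy the gambler's belief with horizon $N$. For $1\le j,n<N$,
\[
\delta\le\frac1{N-1},\qquad a_j\le\frac{\sqrt j}{N-j},\qquad d_n\le\frac{n}{2(N-n)} .
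\]
Sampling without replacement from an urn with $\lceil N/2\rceil$ balls of each color gives $\delta\ge1/N$.
\end{proposition}

\section{Results}
\label{results}

\subsection{Guaranteed Edge}

This subsection considers a person who wants a fixed edge after every unbalanced history. Such a person gains at most a constant factor by giving up exchangeability.

\begin{theorem}[guaranteed edge]
\label{thm:guaranteed}
Every model in $\mathcal S_N$ satisfies $(1+\delta)^{\lfloor N/2\rfloor}\le4$. In particular, $\delta\le(4\log2+o(1))/N$.
\end{theorem}

For example, no stationary model that is indifferent at ties gives the less observed outcome probability at least $0.55$ after all unbalanced histories shorter than $30$.

\subsection{Mean Edge and Gain}

The mean edge behaves differently. View $S_t$ as a walk on the integers. Let it step back whenever it stands at a level that it did not occupy at any of the previous $N-1$ times, and let it toss a fair coin otherwise. This is a variant of the finite-memory walks of \citet{bv}, which descend from the walks perturbed at extrema of \citet{davis99}.

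Consider an observer who sees only a short stretch of this walk. If the counts in the stretch are tied, then the current level was visited recently and the next step is fair. If $1$'s are ahead, then the walk might be at a new maximum but cannot be at a new minimum. Hence, the observer holds the \textit{gambler's belief}. Its strength is the frequency of new levels.

\begin{proposition}
\label{prop:example}
There is a model in $\mathcal S_N$ in which the belief is strict, every word of length $N$ has positive probability, and $a_j\ge c/\sqrt N$ for all $1\le j<N$. In particular, $W_N\ge c\sqrt N$ and
\[
P(X_2=1\mid X_1=0)\ge\tfrac12+c/\sqrt N .
\]
\end{proposition}

For bounded $j$, this improves on every exchangeable model by a factor of order $\sqrt N$. The exchangeable bound grows like $\sqrt j$, so one might hope for a stationary edge that starts at $N^{-1/2}$ and also grows like a power of $j$. The main theorem rules this out.

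\begin{theorem}[mean edge and gain]
\label{thm:mean}
Every model in $\mathcal S_N$ satisfies
\[
a_j\le \frac{C(1+\log j)}{\sqrt N}\quad\text{for }1\le j\le N/2,
\qquad\text{and}\qquad W_N\le C\sqrt N\log N .
\]
\end{theorem}

Thus, stationarity allows the edge to appear much earlier than it does in an urn, but it increases the total gain by at most a logarithmic factor.

The proof rests on a balance property. Consider the path since the first visit to the current level. Given any such path, the downward drift at positive levels cancels the upward drift at negative levels. Hence, the edge that comes with the path can be counted on either side of the origin. We choose the side according to the shape of the path and bound the total by bets with stop-loss rules, one family for each dyadic scale.

\subsection{Distance from Indifference}

Summing the edges in Theorem \ref{thm:mean} shows that roughly $\sqrt N$ observations look like tosses of a fair coin. In fact, this remains true for almost $N$ observations.

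\begin{theorem}[distance from indifference]
\label{thm:tv}
Let $2\le n\le N/2$. Every model in $\mathcal S_N$ satisfies
\[
d_n\le C\sqrt{n/N}\,(\log N)^{5/2}.
\]
The model in Proposition \ref{prop:example} satisfies $d_n\ge c\sqrt{n/N}\,(\log N)^{-1/2}$.
\end{theorem}

Theorem \ref{thm:tv} is an analogue of the finite de Finetti theorem in which stationarity and the \textit{gambler's belief} replace exchangeability. The rate changes from $n/N$ to its square root, and the example shows that this change is unavoidable.

The proof uses the entropy of a hidden variable as a budget for the departures from fairness. Information-theoretic proofs of finite de Finetti theorems use a similar budget \citep{gk}. The passage from predictive probabilities to total variation is in the spirit of \citet{kls}.

\section{Discussion}
\label{discussion}

Two assumptions are responsible for the upper bounds, and neither can be dropped:

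\begin{itemize}
\item Stationarity. The biased coin of \citet{efron} favors the less observed outcome with a fixed probability and is fair at ties. It satisfies Definition \ref{def:belief} at every horizon, and its gain is linear in $N$.
\item Indifference at ties. The alternating sequence with a fair first toss is stationary and predicts the less observed outcome with certainty whenever the counts differ. Its gain is also linear in $N$.
\end{itemize}

With respect to BSWP, the results locate the cost of exchangeability. It restricts the reaction to a short history, and Proposition \ref{prop:example} lifts that restriction. It is not the reason why the guaranteed edge has order $1/N$ or why the gain is about $\sqrt N$. Those limits already follow from stationarity.

Some gaps remain. The orders are exact for the guaranteed edge and for the mean edge after a bounded number of trials. We do not know whether the logarithms in Theorems \ref{thm:mean} and \ref{thm:tv} can be removed, nor the best constant in Theorem \ref{thm:guaranteed}. We also do not treat more than two outcomes.

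\section*{Proofs}

We use repeatedly that $m_t=-|m_t|\sgn S_t$ for $t<N$, where $\sgn0=0$. Since $E S_{t+1}^2=ES_t^2+2E[m_tS_t]+1$, it follows that $ES_t^2\le t$ for $t\le N$.

\begin{proof}[Proposition \ref{prop:exch}]
First, we show that the law of $S_N$ is symmetric. Let $p(a,b)$ be the probability of a given word with $a$ ones and $b$ zeros, and let $f(a,b)=p(a,b)-p(b,a)$. Then $f(a,b)=f(a+1,b)+f(a,b+1)$. If $f$ vanishes on $a+b=t<N$, then $|f|$ is constant on $a+b=t+1$. This constant is zero, since $f(i,i)=0$ trivially and $f(i+1,i)=0$ by indifference at ties. By induction, $f=0$.

Next, exchangeability gives $(N-t)m_t=E[S_N\mid X_1,\ldots,X_t]-S_t$. Given a history with $S_t=s>0$, the probability of $S_N=u$ is proportional to
\[
p\Big(\frac{N+u}2,\frac{N-u}2\Big)\binom{N-t}{(N-t+u-s)/2}.
\]
For $u>0$, this is at least its value at $-u$. Hence, the conditional mean of $S_N$ is nonnegative and $-s/(N-t)\le m_t\le0$. By symmetry, $|m_t|\le|S_t|/(N-t)$ for every history. This gives the bounds on $\delta$ and $a_j$.

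The relative entropy of $n$ observations with respect to a fair coin is at most $\sum_{t<n}Em_t^2\le n^2/(2(N-n)^2)$. The bound on $d_n$ follows from Pinsker's inequality. Finally, the urn has $m_t=-S_t/(2\lceil N/2\rceil-t)$.
\end{proof}

All the lemmas concern a model in $\mathcal S_N$. Let $T_t=\min\{s\ge0:S_s=S_t\}$ be the first visit to the current level. Call $A_t=t-T_t$ the \textit{age} of the level and $h_t=(Y_{T_t+1},\ldots,Y_t)$ its \textit{loop}. The loop is a word with sum zero, possibly empty.

\begin{lemma}
\label{lem:loop}
For $t<N$ and every function $\psi$ on words,
\begin{equation}
\label{eq:balance}
E[m_t\psi(h_t)]=0 .
\end{equation}
Also, for $0\le j\le t<N$,
\begin{equation}
\label{eq:age}
a_j=E[|m_t|;\,A_t<j].
\end{equation}
In particular, $a_j$ is nondecreasing for $j<N$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:loop}]
For $s\le t$ and any function $f$, stationarity and indifference at ties give
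\[
E[m_tf(Y_{s+1},\ldots,Y_t);\,S_s=S_t]=E[m_{t-s}f(Y_1,\ldots,Y_{t-s});\,S_{t-s}=0]=0 .
\]
For a nonempty word $h$ with sum zero, let $h'$ be obtained by deleting the shortest nonempty prefix with sum zero, and set $f(h)=\psi(h)-\psi(h')$. Let $f=\psi$ on the empty word. Telescoping over the visits to the level $S_t$,
\[
\psi(h_t)=\sum_{s\le t}\I\{S_s=S_t\}f(Y_{s+1},\ldots,Y_t).
\]
This proves \eqref{eq:balance}.

By stationarity, $a_j=-E[Y_{j+1}\sgn S_j]=-E[m_t\sgn(S_t-S_{t-j})]$. The variable $\I\{A_t\ge j\}\sgn(S_t-S_{t-j})$ is a function of $h_t$, so the event $\{A_t\ge j\}$ contributes zero. On $\{A_t<j\}$, the walk avoids the level $S_t$ during $[0,t-j]$. Hence, $S_0$ and $S_{t-j}$ lie on the same side of $S_t$, and $\sgn(S_t-S_{t-j})=\sgn S_t$. This proves \eqref{eq:age}.
\end{proof}

Let $R_t=\max_{s\le t}S_s-\min_{s\le t}S_s$ and $L_n(x)=\#\{0\le s<n:S_s=x\}$. Also, let
\[
z_t=P(S_t=0),\qquad Z_n=\sum_{t=0}^{n-1}z_t,\qquad \Phi_n=\sum_{t=1}^nZ_t,\qquad b_\tau=a_{\tau+1}-a_\tau .
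\]

\begin{lemma}
\label{lem:basic}
For $1\le n\le N$ and $K>0$,
\begin{gather}
E|S_n|\le\sqrt n,\qquad ER_n\le4\sqrt n,\qquad P\Big(\max_{t\le n}|S_t|>K\Big)\le2e^{-K^2/(2n)},\label{eq:dom}\\
Z_n=E|S_n|+W_n .\label{eq:tanaka}
\end{gather}
For all $k,n\ge1$,
\begin{equation}
\label{eq:phi}
E\sum_xL_n(x)^2=2\Phi_n-n,\qquad \Phi_{kn}\le k^2\Phi_n .
\end{equation}
\end{lemma}

\begin{proof}[Lemma \ref{lem:basic}]
Away from zero, $|S_t|$ increases with conditional probability at most $1/2$. Hence, it can be coupled with a simple random walk $B_t$ so that $|S_t|\le|B_t|$ for $t\le N$. Indeed, the two have the same parity, so the order needs to be enforced only when they are equal. Now \eqref{eq:dom} follows from Doob's $L^2$ inequality and the maximal Hoeffding inequality for $B$.

Equation \eqref{eq:tanaka} follows by taking expectations and summing in the discrete Tanaka formula $|S_{t+1}|-|S_t|=\I\{S_t=0\}+Y_{t+1}\sgn S_t$.

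By stationarity, $E\sum_xL_n(x)^2=\sum_{s,t<n}z_{|s-t|}=2\Phi_n-n$. The function $L_{kn}$ is a sum of $k$ translates of copies of $L_n$. Hence, the triangle inequality in $L^2$ gives $2\Phi_{kn}-kn\le k^2(2\Phi_n-n)$, which implies $\Phi_{kn}\le k^2\Phi_n$.
\end{proof}

\begin{proof}[Theorem \ref{thm:guaranteed}]
Let $\tau\le N-2$. The event $\{A_{\tau+1}=\tau\}$ equals $\{S_{\tau+1}=S_1\}$. It has probability $z_\tau$, and $S_{\tau+1}\neq0$ on it. By \eqref{eq:age}, $b_\tau\ge\delta z_\tau$. Since $a_0=0$, conclude that $a_t\ge\delta Z_t$ for $t<N$.

By \eqref{eq:tanaka}, for $2\le n\le N$,
\[
\Phi_n-\Phi_{n-1}=Z_n\ge W_n\ge\delta\Phi_{n-1}.
\]
With $k=\lfloor N/2\rfloor$, \eqref{eq:phi} gives $(1+\delta)^k\Phi_k\le\Phi_{2k}\le4\Phi_k$. Since $\Phi_k\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proposition \ref{prop:example}]
Let $n=N-1$. Set $\kappa_t=1$ if $S_t$ is above all of $S_{t-n},\ldots,S_{t-1}$, set $\kappa_t=-1$ if it is below all of them, and set $\kappa_t=0$ otherwise. Observe that $\kappa_t$ is a function of $(Y_{t-n+1},\ldots,Y_t)$. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs. Define $Y_{t+1}=-\kappa_t$ if $\kappa_t\ne0$, and $Y_{t+1}=\varepsilon_{t+1}$ otherwise.

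This defines a Markov chain on $\{-1,1\}^n$ that commutes with the change of all signs. Hence, it has a stationary law that is invariant under this change. Draw $(Y_{1-n},\ldots,Y_0)$ from that law, independently of the $\varepsilon_t$, and let $q=P(\kappa_0\ne0)$.

By symmetry, $m_0=0$. For $1\le t\le n$, the positions compared with $S_t$ include $S_0=0$, so $\kappa_t=|\kappa_t|\sgn S_t$. Therefore,
\[
m_t=-\sgn(S_t)\,P(\kappa_t\ne0\mid X_1,\ldots,X_t),
\]
and the conditional probability vanishes if $S_t=0$. Thus, the model is in $\mathcal S_N$ and $a_t=q$ for $1\le t<N$.

To bound $q$, observe that $\kappa_t=1$ whenever $t\in(n,2n]$ and $S_t$ exceeds all of $S_0,\ldots,S_{t-1}$. Hence,
\[
nq\ge E\Big(S_{2n}-\max_{0\le s\le n}S_s\Big)_+ .
\]
Let $B_t=\varepsilon_1+\cdots+\varepsilon_t$. For every $0\le s\le n$, the increments $S_{2n}-S_s$ and $B_{2n}-B_s$ differ by at most $2\sum_{t=0}^{2n-1}|\kappa_t|$, which has mean $4nq$. Consequently,
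\[
5nq\ge E\Big(B_{2n}-\max_{0\le s\le n}B_s\Big)_+\ge c\sqrt n .
\]
The last inequality holds because the expectation is positive for every $n$ and, by Donsker's theorem, its ratio to $\sqrt n$ has a positive lower limit.

Finally, mix this model, with equal weights, with a second one: $N$ zeros and $N$ ones in uniformly random order, repeated with period $2N$. The second model is stationary, gives positive probability to every word of length $N$, and has $m_t=-S_t/(2N-t)$ for $t<N$. For a word $w$, the difference $P(w1)-P(w0)$ is linear in the model, and its signs in the two models are never opposite. Hence, the mixture satisfies the strict belief and has $a_j\ge q/2$. In any model in $\mathcal S_N$, $EY_1=EY_2=0$ implies $m_1=-a_1Y_1$, which gives the last claim.
\end{proof}

The next lemma shows that old levels carry little edge.

\begin{lemma}
\label{lem:old}
If $0\le j\le k\le N/2$, then $a_k-a_j\le8\sqrt k/(j+2)$.
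\end{lemma}

\begin{proof}[Lemma \ref{lem:old}]
Assume $k\ge1$. For $n\le N$, \eqref{eq:tanaka} gives
\[
\Phi_n=\sum_{t=1}^nE|S_t|+\sum_{\tau=0}^{n-2}\binom{n-\tau}2b_\tau .
\]
Substitute this in $\Phi_{2k}\le4\Phi_k$. With the convention $\binom i2=0$ for $i\le1$,
\[
\sum_{\tau=0}^{2k-2}\left[\binom{2k-\tau}2-4\binom{k-\tau}2\right]b_\tau\le4\sum_{t=1}^kE|S_t|\le4k^{3/2}.
\]
For $\tau\ge k$, the bracket is nonnegative. For $\tau<k$, it equals $(4k\tau-3\tau(\tau+1)+2k)/2$, which is at least $k(\tau+2)/2$. Since $b_\tau\ge0$, conclude that $\sum_{\tau<k}(\tau+2)b_\tau\le8\sqrt k$. The lemma follows by keeping the terms with $\tau\ge j$.
\end{proof}

\begin{lemma}
\label{lem:main}
Let $\ell=\lfloor N/8\rfloor\ge1$ and $\lambda(j)=1+\log_2j$. For $1\le j\le\ell$,
\[
a_j\le\frac{1000\,\lambda(j)}{\sqrt\ell}+\frac{16j}{\ell}\,a_\ell .
\]
\end{lemma}

\begin{proof}[Lemma \ref{lem:main}]
(1) \textit{Choice of side.} Let $\rho^+(h)$ and $-\rho^-(h)$ be the largest and the smallest partial sums of a word $h$, including the empty sum. Call a time $t\in[3\ell,4\ell)$ \textit{marked} if
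\[
S_t>0,\qquad A_t<j,\qquad \rho^+(h_t)\ge\rho^-(h_t).
\]
Let $\Lambda=E\sum_{t\text{ marked}}|m_t|$, and let $\Lambda'$ be the same quantity for the sequence $-Y$.

By \eqref{eq:balance}, for every set of loops $\mathcal H$,
\[
E[|m_t|;\,h_t\in\mathcal H]=2E[|m_t|;\,h_t\in\mathcal H,\,S_t>0]=2E[|m_t|;\,h_t\in\mathcal H,\,S_t<0].
\]
Apply the first equality to the loops shorter than $j$ with $\rho^+\ge\rho^-$, and the second to those with $\rho^-\ge\rho^+$. Summing \eqref{eq:age} over $t\in[3\ell,4\ell)$ gives
\begin{equation}
\label{eq:sides}
\ell a_j\le2\Lambda+2\Lambda'.
\end{equation}
The sequence $-Y$ also defines a model in $\mathcal S_N$, with the same mean edges. Hence, it suffices to bound $\Lambda$.

\smallskip
(2) \textit{Old levels.} Let $R=R_\ell$ and $H_t=S_t-\min_{s\le\ell}S_s$. The levels visited by time $\ell$ are those with $0\le H\le R$. Define
\[
\Gamma=\sum_{t=2\ell}^{4\ell-1}|m_t|\,\I\{0\le H_t\le R\}.
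\]
Every nonzero term has $A_t\ge\ell$. By \eqref{eq:age}, Lemma \ref{lem:old} and \eqref{eq:dom},
\begin{equation}
\label{eq:gamma}
E\Gamma\le2\ell(a_{4\ell}-a_\ell)\le32\sqrt\ell,\qquad ER_{4\ell}\le8\sqrt\ell .
\end{equation}
For an integer $g\ge1$, let $\theta_g$ be the first time at which $H=g$, and let $E_g=\{2\ell<\theta_g<4\ell\}$. On $E_g$, one has $R<g\le R_{4\ell}$.

\smallskip
(3) \textit{Covering the marked times.} Let $t$ be marked, $y=H_t$ and $\rho=\rho^+(h_t)$. Then $T_t>2\ell$ and $S_t>0$, so $y>R$. If $\rho=0$, then the loop is empty and $t$ is the first visit to a level. There are at most $R_{4\ell}$ such times, so they contribute at most $ER_{4\ell}$ to $\Lambda$.

Otherwise, let $r$ be the power of two with $r\le\rho<2r$, and let $g$ be the multiple of $r$ in $(y,y+r]$. Observe that $r<j$. The walk is below $y$ before $T_t$ and reaches $y+\rho\ge g$ before $t$. Hence, $T_t<\theta_g<t$. Since $\rho^-(h_t)\le\rho$,
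\[
g-3r<y-\rho\le H_s\le y+\rho<g+2r\qquad\text{for }\theta_g\le s\le t .
\]
Say that $t$ has \textit{type I} if $g\ge3r$, and \textit{type II} otherwise.

\smallskip
(4) \textit{Type I.} Fix a power of two $r<j$. For a multiple $g\ge3r$ of $r$, on the event $E_g$, let $J(g,r)$ be the set of $t\in[\theta_g,4\ell)$ such that $g-3r<H_s<g+2r$ for all $s\in[\theta_g,t]$. Outside $E_g$, let $J(g,r)$ be empty. Each time of type I belongs to one of these sets.

The event $\{t\in J(g,r)\}$ is determined by $X_1,\ldots,X_t$, and the sum of $Y_{t+1}$ over $J(g,r)$ is at least $-3r$. Hence,
\[
E\sum_{t\in J(g,r)}(-m_t)\le3r\,P(E_g).
\]
On $J(g,r)$, one has $H_t\ge0$. If also $S_t<0$, then $H_t\le R$. Therefore,
\[
|m_t|\,\I\{S_t>0\}\le-m_t+|m_t|\,\I\{0\le H_t\le R\}\qquad\text{for }t\in J(g,r).
\]

Now sum over $g$. At most $R_{4\ell}/r$ of the events $E_g$ occur. Also, $t\in J(g,r)$ implies $g\le\max_{s\le t}H_s<g+2r$, so each $t$ belongs to at most two of the sets. Thus, the scale $r$ contributes at most $3ER_{4\ell}+2E\Gamma$. There are at most $\lambda(j)$ scales. By \eqref{eq:gamma}, the times of type I contribute at most $88\lambda(j)\sqrt\ell$.

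\smallskip
(5) \textit{Type II.} In this case, the level $g\in\{r,2r\}$ of step (3) is a power of two that exceeds $y$. Replace it by the power of two in $(y,2y]$, which is no larger, and again call it $g$. Then $T_t<\theta_g<t$ still holds. Hence, $E_g$ occurs, $H_t\ge g/2$, and $t$ belongs to
\[
J(g)=[\theta_g,\theta_g+j)\cap[0,4\ell).
\]

Fix a power of two $g$, and let $J(g)$ be empty outside $E_g$. Sum the inequality
\[
(H_{t+1})_+^2-(H_t)_+^2\le2(H_t)_+Y_{t+1}+1
\]
over $J(g)$. On $E_g$, the left side sums to at least $-g^2$. Dividing by $g$ and taking expectations,
\[
0\le E\Big[\I_{E_g}\Big(g+\frac jg+\frac2g\sum_{t\in J(g)}(H_t)_+m_t\Big)\Big].
\]
By considering the sign of $S_t$,
\[
(H_t)_+m_t\le-\frac g2|m_t|\,\I\{S_t>0,\,H_t\ge g/2\}+R|m_t|\,\I\{0\le H_t\le R\}.
\]
Consequently,
\[
E\sum_{t\in J(g)}|m_t|\,\I\{S_t>0,\,H_t\ge g/2\}\le E\Big[\I_{E_g}\Big(g+\frac jg+\frac{2R\Gamma}g\Big)\Big].
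\]
Sum over the powers of two, recalling that $R+1\le g\le R_{4\ell}$ on $E_g$. The times of type II contribute at most
\[
2ER_{4\ell}+2j\,E\frac1{R+1}+4E\Gamma .
\]

The function $L_\ell$ has total mass $\ell$ and is supported on at most $R+1$ levels. By the Cauchy--Schwarz inequality and Lemma \ref{lem:basic},
\[
E\frac1{R+1}\le\frac1{\ell^2}E\sum_xL_\ell(x)^2\le\frac{2Z_\ell}\ell\le\frac2{\sqrt\ell}+2a_\ell .
\]
Hence, the times of type II contribute at most $148\sqrt\ell+4ja_\ell$.

\smallskip
Adding the three contributions, $\Lambda\le244\lambda(j)\sqrt\ell+4ja_\ell$. The same bound holds for $\Lambda'$, and the lemma follows from \eqref{eq:sides}.
\end{proof}

\begin{proof}[Theorem \ref{thm:mean}]
Since $a_j\le1$, we may assume $N\ge256$. Let $\ell=\lfloor N/8\rfloor$ and $j_0=\lfloor\ell/32\rfloor\ge1$. By Lemmas \ref{lem:old} and \ref{lem:main},
\[
a_\ell\le a_{j_0}+\frac{256}{\sqrt\ell}\le\frac{1256\,\lambda(\ell)}{\sqrt\ell}+\frac{a_\ell}2 .
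\]
Hence, $a_\ell\le C\lambda(\ell)/\sqrt\ell$. Substitute this in Lemma \ref{lem:main}. Since $\lambda(j)/j$ is nonincreasing on the positive integers, $a_j\le C\lambda(j)/\sqrt\ell$ for all $j\le\ell$. For $\ell<j\le N/2$, Lemma \ref{lem:old} gives $a_j\le a_\ell+C/\sqrt N$. This proves the bound on $a_j$.

Since $32\ell\ge2N$, Lemma \ref{lem:basic} gives
\[
NW_N\le NZ_N\le\Phi_{2N}\le32^2\,\Phi_\ell\le32^2\,\ell Z_\ell\le32^2\,\ell(\sqrt\ell+\ell a_\ell).
\]
The bound on $W_N$ follows.
\end{proof}

Let $\Delta_t^+=\max_{s\le t}S_s-S_t$ and $\Delta^-_t=S_t-\min_{s\le t}S_s$.

\begin{lemma}
\label{lem:near}
For every integer $K\ge1$, there is a time $0\le\ell<\lfloor N/2\rfloor$ such that
\[
P\big(\min(\Delta^+_\ell,\Delta^-_\ell)<K\big)\le CK\log N/\sqrt N .
\]
\end{lemma}

\begin{proof}[Lemma \ref{lem:near}]
Let $\varphi(d)=\sum_{i=1}^d\min(i,K)$. Given the first $t$ observations and $\Delta^+_t=d$, the mean increment of $\varphi(\Delta_t^+)$ is
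\[
\frac{1-m_t}2\min(d+1,K)-\frac{1+m_t}2\min(d,K)\ \ge\ \frac12\I\{d<K\}-K|m_t| .
\]
Sum over $t<k=\lfloor N/2\rfloor$ and use $\varphi(\Delta_k^+)\le KR_k$. By \eqref{eq:dom} and Theorem \ref{thm:mean},
\[
\sum_{t<k}P(\Delta_t^+<K)\le2K(ER_k+W_k)\le CK\sqrt N\log N .
\]
The same bound holds for $\Delta^-$. The lemma follows by averaging over $t$.
\end{proof}

\begin{proof}[Theorem \ref{thm:tv}]
Let $K=\lceil2\sqrt{n\log N}\rceil$. By \eqref{eq:dom}, a stretch of $n$ steps moves farther than $K$ from its starting point with probability at most $2N^{-2}$.

\smallskip
(1) \textit{A hidden variable.} Take $\ell$ from Lemma \ref{lem:near} and let
\[
V=\big(\min(\Delta_\ell^+,K),\,\min(\Delta_\ell^-,K)\big),\qquad F=\{V\ne(K,K)\}.
\]
Then $P(F)\le p:=C_1\sqrt{n/N}(\log N)^{3/2}$ for an absolute constant $C_1\ge1$. We will show that $d_n\le Cp\log N$. We may assume $p\le1/4$. Since $p\ge N^{-1/2}$, the entropy of $V$ satisfies
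\[
\operatorname{Ent}(V)\le p\log(e/p)+2p\log(K+1)\le Cp\log N .
\]

By stationarity, $d_n$ can be computed from $Y'_j=Y_{\ell+j}$, $1\le j\le n$. Let $S'_j=S_{\ell+j}-S_\ell$ and $\mathcal G_j=\sigma(Y'_1,\ldots,Y'_j)$. For $0\le j<n$, define
\[
M_j=E[Y'_{j+1}\mid\mathcal G_j],\qquad \widehat M_j=E[Y'_{j+1}\mid\mathcal G_j,V],\qquad v_j=E[(\widehat M_j-M_j)^2\mid\mathcal G_j].
\]
By Pinsker's inequality, the conditional mutual information of $V$ and $Y'_{j+1}$ given $\mathcal G_j$ is at least $Ev_j/2$. Hence, by the chain rule,
\begin{equation}
\label{eq:budget}
\sum_{j<n}Ev_j\le2\operatorname{Ent}(V)\le Cp\log N .
\end{equation}

\smallskip
(2) \textit{Every edge reveals information about $V$.} Let $O_j=\{A_{\ell+j}<j\}$. This is the event that the level $S_{\ell+j}$ was not visited by time $\ell$. The product of $1-\I_{O_j}$ and any $\mathcal G_j$-measurable variable is a function of $h_{\ell+j}$. Since $\ell+j<N$, \eqref{eq:balance} gives
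\[
M_j=E[Y'_{j+1}\I_{O_j}\mid\mathcal G_j].
\]
On $\{|S'_j|\le K\}$, the event $O_j$ is determined by $V$ and $S'_j$, and it implies $F$. Let $\pi_j=P(O_j\mid\mathcal G_j)$ and $\Pi_j=P(F\mid\mathcal G_j)$. Then, on $\{|S'_j|\le K\}$, one has $\pi_j\le\Pi_j$ and
\[
E[(\widehat M_j-M_j)\I_{O_j}\mid\mathcal G_j]=M_j(1-\pi_j).
\]
By the Cauchy--Schwarz inequality, $M_j^2(1-\pi_j)^2\le\pi_jv_j$ on this event.

Let $\sigma$ be the first $j<n$ such that $|S'_j|>K$ or $\Pi_j>1/2$, and let $\sigma=n$ if there is none. Let $\Pi^*=\max_{j<n}\Pi_j$. Doob's inequality gives $P(\Pi^*\ge u)\le p/u$. Hence,
\[
P(\sigma<n)\le2N^{-2}+2p,\qquad E\Pi^*\le p\log(e/p)\le Cp\log N .
\]
For $j<\sigma$, one has $M_j^2\le4\Pi^*v_j$. Let $Q=\sum_{j<\sigma}M_j^2$. By the Cauchy--Schwarz inequality and \eqref{eq:budget},
\begin{equation}
\label{eq:Q}
E\sqrt Q\le2\Big(E\Pi^*\sum_{j<n}Ev_j\Big)^{1/2}\le Cp\log N .
\end{equation}

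\smallskip
(3) \textit{The upper bound.} The likelihood ratio of the model to the fair coin is $G=\prod_{j<n}(1+M_jY'_{j+1})$. Thus,
\[
d_n=E(1-1/G)_+\le E\min\big(1,(\log G)_+\big).
\]
Let $\xi=\sum_{j<\sigma}M_j(Y'_{j+1}-M_j)$. On $\{\sigma=n\}$, one has $\log G\le\sum_{j<n}M_jY'_{j+1}=\xi+Q$. Since $\min(1,Q)\le\sqrt Q$,
\[
d_n\le P(\sigma<n)+E|\xi|+E\sqrt Q .
\]
The inequality of \citet{davis70} implies that $E|\sum_j\eta_j|\le CE(\sum_j\eta_j^2)^{1/2}$ for every finite sequence of martingale differences $\eta_j$. The differences that make up $\xi$ are at most $2|M_j|\I\{j<\sigma\}$ in absolute value, so $E|\xi|\le CE\sqrt Q$. By \eqref{eq:Q}, $d_n\le Cp\log N$.

\smallskip
(4) \textit{The lower bound.} Consider the statistic
\[
\Psi=-\sum_{t=1}^{n-1}\I\{A_t=0\}\,Y_{t+1}\sgn S_t .
\]
It has mean zero under the fair coin. By \eqref{eq:age}, it has mean $(n-1)a_1$ under any model in $\mathcal S_N$. Also, $|\Psi|\le\min(n,R_n)$. Under either law, $R_n\le2K$ except with probability at most $2N^{-2}$. Hence,
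\[
(n-1)a_1\le4Kd_n+4nN^{-2}.
\]
The model in Proposition \ref{prop:example} has $a_1\ge c/\sqrt N$. Therefore, $d_n\ge c\sqrt{n/(N\log N)}$ for all $N$ above an absolute constant. For the remaining values of $N$, use $d_n\ge d_2=a_1/2$ and decrease $c$.
\end{proof}

\end{document}
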